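# A Sharp Threshold for Loss of Feasibility in Conjugate Gradient Projection Methods

Claude

*Autonomous unpublished manuscript*

The two-term Polak-Ribière-Polyak (PRP) conjugate gradient projection method keeps its iterates feasible when every projection is exact. We ask where it goes when one projection is wrong and all the others are exact. For smooth strongly convex functions we prove three results, the first two also for the Fletcher-Reeves form. (1) On quadratics with exact line search, a conserved quantity gives the limit in closed form. (2) With exact line search and a start at distance of order $\varepsilon$ from the solution, errors of order $\varepsilon^2$ obey a sharp threshold, apart from at most three degenerate values. Below it, the final error is $O(\varepsilon^2)$. Above it, the final constraint violation exceeds a constant independent of $\varepsilon$. (3) If the feasible set is a line and a Wolfe-type search with $\sigma<1/2$ is used, an arbitrarily small infeasible error sends the PRP method to the minimizer with one constraint released, unless the method stops or a conjugate gradient parameter vanishes. This fails for $\sigma=1/2$.

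## 1. Introduction

The subject of this paper is the problem

$$\min f(x)\quad\text{s.t.}\quad Ax=b,\tag{1}$$

where $f:R^n\to R$ is smooth and strongly convex and $A$ is an $m\times n$ matrix of rank $m$, $1\le m<n$. We write $D=\{x:Ax=b\}$, $S=\{d:Ad=0\}$, and $g=\nabla f$. The solution is $x^*$, and $g^*=g(x^*)=A^T\lambda$.

Rosen [1] obtained feasible directions by applying to the gradient the projector

$$P=I-A^T(AA^T)^{-1}A.\tag{2}$$

Dai [2] joined this idea to Cheng's two-term version [3] of the PRP method [4, 5]. The resulting method, called EMPRP, uses $d_0=-Pg_0$ and

$$d_k=-Pg_k+\beta_kd_{k-1}-\beta_k\frac{g_k^Td_{k-1}}{\|Pg_k\|^2}Pg_k .\tag{3}$$

Its feasibility is deduced in [2] from

$$Ad_0=0,\qquad Ad_k=\beta_kAd_{k-1}.\tag{4}$$

The same recursion also passes any infeasible component on to all later directions. Such components arise when projections are computed from the normal equations, as [2] recommends. Does a single small error then remain small?

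Inexact projections are known to be troublesome. Gould et al. [6] analyzed the rounding errors of the projections in projected conjugate gradients and reduced them by iterative refinement and a residual update. Rozložník and Simoncini [7] studied the attainable accuracy under constraint preconditioning. Kahl and Rittich [8] examined how accurately a deflating projection must be computed.

The closest work on nonlinear methods is that of Hager and Zhang [9]. They reported rapid loss of feasibility, attributed it to the accumulation of errors in the direction, and gave a stable recursion. To our knowledge, these works do not determine which errors cause the loss or where the iterates then go. Our approach is to follow the exact iteration from a wrong direction, as Powell [10] did for unconstrained quadratics.

In this paper, we answer both questions for exact line search. Suppose that near $x^*$ one projected gradient $p$ is replaced by $p+e$, with $\|e\|$ of order $\|p\|^2$. The outcome is governed by $Z\approx\lambda^TAe/\|p\|^2$ and an explicit number $\omega\in[0,1]$. For $Z\notin\{0,-1,-\omega\}$, the error is harmless if $Z^2<\omega$ and destroys feasibility if $Z^2>\omega$. In the second case, for a quadratic function, the limit is asymptotically

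$$x^*+\frac{Z^2-\omega}{Z(Z+\omega)}\,(x^e-x^*),\tag{5}$$

where $x^e$ minimizes $f$ on $D+Re$. With $\omega=1$, these results cover the projected conjugate gradient method of [6] without its safeguards.

Section 2 states the algorithm and proves the conservation law. Section 3 establishes the threshold. Section 4 treats repeated errors and inexact stepsizes. Section 5 gives examples.

## 2. Algorithm and the Conservation Law

The following assumption is in force throughout.

*Assumption A.* The function $f$ is twice continuously differentiable. Its Hessian $G$ is Lipschitz continuous with constant $M$ and satisfies $\mu I\preceq G(x)\preceq LI$, where $\mu>0$.

We write $\kappa=L/\mu$, $f_k=f(x_k)$, $g_k=g(x_k)$, $p_k=Pg_k$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$. The mean of $G$ on the segment $[x_k,x_{k+1}]$ is $G_k$, so $y_k=G_ks_k$.

Let $x(u)$ minimize $f$ on $\{x:Ax=u\}$, and let $V(u)=f(x(u))$. By the implicit function theorem, $x(\cdot)$ is continuously differentiable and

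$$A^T\nabla V(u)=g(x(u)),\qquad \nabla^2V(u)=\big(AG(x(u))^{-1}A^T\big)^{-1}.\tag{6}$$

By Assumption A on $x_k+S$, the gap $\phi_k=f_k-V(Ax_k)$ satisfies

$$\frac{\|p_k\|^2}{2L}\le\phi_k\le\frac{\|p_k\|^2}{2\mu},\qquad \frac\mu2\|x_k-x(Ax_k)\|^2\le\phi_k.\tag{7}$$

*Algorithm 1 (conjugate gradient projection method with errors $e_k$).*

*Step 0.* Take $x_0\in D$ and $k=0$.

*Step 1.* Set $h_k=p_k+e_k$ and $\rho_k=g_k^Th_k$. Stop if $\rho_k=0$.

*Step 2.* Set $d_0=-h_0$ or, for $k\ge1$,

$$d_k=-h_k+\beta_kd_{k-1}-\beta_k\frac{g_k^Td_{k-1}}{\rho_k}h_k,\tag{8}$$

using throughout one of the parameters

$$\beta_k^{\rm PRP}=\frac{h_k^Ty_{k-1}}{\rho_{k-1}},\qquad \beta_k^{\rm FR}=\frac{\rho_k}{\rho_{k-1}}.\tag{9}$$

*Step 3.* Find $\alpha_k$ by a line search, set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$, and return to Step 1.

If $e_k=0$, then $\rho_k=\|p_k\|^2$, so without errors the PRP form has the EMPRP direction (3). As in [6], we evaluate $\|Pg_k\|^2$ as $g_k^Th_k$. This preserves the identity

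$$g_k^Td_k=-\rho_k\tag{10}$$

in the presence of errors. A finite run is regarded as converging to its last iterate.

Exact line search means minimization over all real $\alpha$. The trial stepsize of [2, Section 4.2] is exact on quadratics. With exact line search, $g_{k+1}^Td_k=0$ and the last term of (8) vanishes. Putting $\theta_k=\alpha_k\rho_k$, we have

$$\rho_k=y_k^Td_k=\alpha_kd_k^TG_kd_k,\qquad \mu\|s_k\|^2\le\theta_k=s_k^Ty_k\le L\|s_k\|^2.\tag{11}$$

Strong convexity and the trapezoidal rule give

$$f_k-f_{k+1}\ge\frac{\theta_k}{2\kappa},\qquad \Big|f_k-f_{k+1}-\frac{\theta_k}2\Big|\le\frac M{12}\|s_k\|^3.\tag{12}$$

**Lemma 2.** *Let the line search be exact and let $e_k=0$ for $k\ge K$, where $K\ge1$.*

*(i) In the PRP form, for $k\ge K$ we have $\|d_k\|\le(1+\kappa)\|p_k\|$ and*

$$|p_{k+1}^Tp_k|\le\tfrac12\kappa M\|p_k\|\,\|s_k\|\,(\|s_k\|+\|s_{k-1}\|).\tag{13}$$

*(ii) In either form, a run that reaches $x_K$ stops with $p_k=0$ or satisfies $\liminf\|p_k\|=0$.*

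*Proof.* (i) By (9) and (11),

$$\beta_kd_{k-1}=\frac{p_k^Ty_{k-1}}{s_{k-1}^Ty_{k-1}}\,s_{k-1}.$$

Hence $\|\beta_kd_{k-1}\|\le\kappa\|p_k\|$, which bounds $d_k$. Also $d_k^Ty_{k-1}=0$, so $s_k^TG_{k-1}d_{k-1}=0$. Since $p_k=-d_k+\beta_kd_{k-1}$,

$$p_{k+1}^Tp_k=g_{k+1}^Tp_k=\beta_ky_k^Td_{k-1}=\beta_ks_k^T(G_k-G_{k-1})d_{k-1}.$$

The bound $\|G_k-G_{k-1}\|\le\frac M2(\|s_k\|+\|s_{k-1}\|)$ gives (13).

(ii) We use Zoutendijk's argument [11]. Suppose the run is infinite and $\rho_k$ is bounded away from zero for $k\ge K$. Put $q_k=d_k/\rho_k$. Since $f_k-f_{k+1}\ge1/(2L\|q_k\|^2)$, the series $\sum\|q_k\|^{-2}$ converges. In the PRP form this contradicts (i).

In the FR form, $q_k=q_{k-1}-p_k/\rho_k$ for $k\ge K$, so $(I-P)q_k$ is constant. The iterates lie in a bounded level set, so $p_k^Tq_{k-1}=-g_k^T(I-P)q_{k-1}$ is bounded. Expanding the square gives $\|q_k\|^2\le\|q_{k-1}\|^2+O(1)$. Thus $\|q_k\|^2=O(k)$ and the series diverges, again a contradiction. □

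We can now describe a run on a quadratic after any finite number of errors of any size.

**Theorem 3.** *Let $f$ be quadratic and let the line search be exact. Suppose that $e_k=0$ for $k\ge K\ge1$ and that $\rho_K\ne0$. Put $c=Ad_K/\rho_K$ and $W=(AG^{-1}A^T)^{-1}$. Then, in either form,*

$$Ax_k+2f_k\,c=Ax_K+2f_K\,c\qquad(k\ge K).\tag{14}$$

*The iterates converge to $x(Ax_K+t_*c)$, where $t_*$ is the unique positive root of*

$$\Phi(t)=\phi_K-\Big(\frac12+\nabla V(Ax_K)^Tc\Big)t-\frac12(c^TWc)\,t^2.\tag{15}$$

*Proof.* Here $M=0$, so (13) gives $p_{k+1}^Tp_k=0$ in the PRP form. In both forms, therefore, $\beta_{k+1}=\rho_{k+1}/\rho_k$ for $k\ge K$, and $Ad_k=\rho_kc$. By (12),

$$As_k=\theta_kc=2(f_k-f_{k+1})c,$$

which proves (14).

Put $t_k=2(f_K-f_k)$. Then $Ax_k=Ax_K+t_kc$, and (6) gives $\phi_k=\Phi(t_k)$. The sequence $t_k$ increases to a finite positive limit, so $\phi_k$ converges. Its limit is zero by Lemma 2(ii) and (7). Since $\Phi$ is concave and $\Phi(0)>0$, it has only one positive root. The second estimate in (7) completes the proof. □

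If $c\ne0$, identity (14) confines the iterates to a fixed ellipsoid in $x_K+S+Rd_K$. The projected gradient vanishes at exactly two points of this ellipsoid. The method converges to the one with the smaller function value, however far that point is from $D$.

## 3. The Feasibility Threshold

In this section the line search is exact. Fix $v\in S$, $e\in R^n$, and an index $j\ge0$. We run Algorithm 1 with

$$x_0=x^*+\varepsilon v,\qquad e_j=\varepsilon^2e,\qquad e_k=0\quad(k\ne j),\tag{16}$$

and let $\varepsilon\downarrow0$.

Bars denote the quantities of the error-free run on $\min\{\frac12x^TG(x^*)x:x\in S\}$ started at $v$. That run is the linear conjugate gradient method on $S$, so $\bar p_{k+1}$ is orthogonal to $\bar p_k$ and $\bar d_k$. We assume that it reaches index $j$ with $\bar p_j\ne0$, and define

$$Z=\frac{g^{*T}e}{\|\bar p_j\|^2},\qquad \omega=\begin{cases}\dfrac{\|\bar p_{j+1}\|^2}{\|\bar p_j\|^2+\|\bar p_{j+1}\|^2}&\text{(PRP)},\\[2mm] 1&\text{(FR)}.\end{cases}\tag{17}$$

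We also assume that $Z\notin\{0,-1,-\omega\}$.

Let $\nu=(I-P)e/(g^{*T}e)$, so that $g^{*T}\nu=1$. Put

$$z_k=g^{*T}d_k/\rho_k,\qquad \eta_k=g^{*T}(x_k-x^*).$$

All directions lie in $S+R\nu$. Hence

$$(I-P)d_k=z_k\rho_k\nu,\qquad Ax_k=b+\eta_kA\nu,\qquad \eta_{k+1}-\eta_k=z_k\theta_k.\tag{18}$$

For $k\ge j$, the relation $Ad_{k+1}=\beta_{k+1}Ad_k$ becomes

$$z_{k+1}=z_k\Big(1-\frac{p_{k+1}^Tp_k}{\|p_{k+1}\|^2}\Big)\quad\text{(PRP)},\qquad z_{k+1}=z_k\quad\text{(FR)}.\tag{19}$$

**Lemma 4.** *Let $K=j+1$. Then $\|x_K-x^*\|+\|s_j\|=O(\varepsilon)$, $\eta_K=O(\varepsilon^2)$, and $\|p_K\|$ is of exact order $\varepsilon$. Moreover, $z_K=z+O(\varepsilon)$, where*

$$z=-\frac{Z(Z+\omega)}{Z^2+2\omega Z+\omega}\ne0,\qquad 1+2z=\frac{\omega-Z^2}{Z^2+2\omega Z+\omega},\tag{20}$$

*and the denominator is positive.*

*Proof.* The denominator equals $\omega(1+Z)^2+(1-\omega)Z^2>0$.

We have $Pg(x^*+w)=PG(x^*)w+O(\|w\|^2)$. Suppose that $x_k-x^*=O(\varepsilon)$, $\rho_k=O(\varepsilon^2)$, and $\|d_k\|$ is of exact order $\varepsilon$. Then (11) gives $s_k=O(\varepsilon)$, and so $G_k=G(x^*)+O(\varepsilon)$. Induction through the error-free iterations therefore shows that $(x_k-x^*)/\varepsilon$ and $p_k/\varepsilon$ for $k\le j$, and $d_k/\varepsilon$ for $k<j$, differ from their barred counterparts by $O(\varepsilon)$.

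At iteration $j$,

$$\rho_j=\varepsilon^2\|\bar p_j\|^2(1+Z+O(\varepsilon)),\qquad g^{*T}d_j=-\varepsilon^2Z\|\bar p_j\|^2.$$

Thus $z_j=-Z/(1+Z)+O(\varepsilon)$. Furthermore,

$$d_j=\varepsilon(-\bar p_j+\beta\bar d_{j-1})+O(\varepsilon^2),$$

where $\beta=\bar\beta_j$ for PRP and $\beta=(1+Z)\bar\beta_j$ for FR. The term with $\beta$ is absent if $j=0$. By orthogonality, $\|d_j\|$ is of exact order $\varepsilon$. Hence $\alpha_j=O(1)$, and the upper bounds follow. Since $g_K^Td_j=0$,

$$p_K^Td_j=-g_K^T(I-P)d_j=\varepsilon^2(g^{*T}e+O(\varepsilon)),$$

which gives the lower bound on $\|p_K\|$.

For FR we have $z_K=z_j$, which is (20) with $\omega=1$. For PRP, (11) gives $\alpha_j=(1+Z)\bar\alpha_j+O(\varepsilon)$. Therefore

$$p_K=\varepsilon\big((1+Z)\bar p_{j+1}-Z\bar p_j\big)+O(\varepsilon^2).$$

By orthogonality,

$$\frac{p_K^T(p_K-p_j)}{\|p_K\|^2}=\frac{(1+Z)(Z+\omega)}{Z^2+2\omega Z+\omega}+O(\varepsilon).$$

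Substitution in (19) finishes the proof. □

The main result holds for every function satisfying Assumption A.

**Theorem 5.** *Consider the run (16) with exact line search, where $\bar p_j\neq0$ and $Z\notin\{0,-1,-\omega\}$. There are constants $C_0,c_0>0$ such that the following statements hold for all sufficiently small $\varepsilon$.*

*(i) If $Z^2<\omega$, the iterates converge to a point within $C_0\varepsilon^2$ of $x^*$.*

*(ii) If $Z^2>\omega$, then $\|Ax_k-b\|\ge c_0$ from some iterate onward, although the run stops with $Pg_k=0$ or satisfies $\liminf\|Pg_k\|=0$.*

*Proof.* Put $\gamma=\frac13\min\{|z|,|z+\frac12|\}>0$ and $T_N=\sum_{k=K}^{N-1}\theta_k$. Let $\varepsilon\le r$, where the small number $r$ is fixed below. Call $N\ge K$ *admissible* if $x_N$ is generated and $T_N\le r^2$. The constants $C$, and those in $O(\cdot)$, do not depend on $k$, $N$, $r$, or $\varepsilon$.

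We first show that, if $r$ is small enough, every admissible $N$ satisfies

$$p_N\ne0,\qquad |z_N-z|\le\gamma.\tag{21}$$

Lemma 4 gives this for $N=K$. Let $N$ be admissible and suppose (21) holds at the earlier indices. By (18) and strong convexity, for $K\le k\le N$,

$$|\eta_k|\le C(\varepsilon^2+T_k),\qquad \frac\mu2\|x_k-x^*\|^2\le f_0-f(x^*)-\eta_k\le Cr^2.\tag{22}$$

In particular, $\frac12\le g_k^T\nu\le\frac32$ when $r$ is small.

Now let $K\le k<N$. Since $\nabla V(b)^TA\nu=1$ and $\nabla V$ is Lipschitz continuous, (12), (18), and (22) give

$$f_k-f_{k+1}=(\tfrac12+O(r))\theta_k,\qquad V(Ax_{k+1})-V(Ax_k)=(1+O(r))z_k\theta_k.$$

For small $r$ it follows that

$$\phi_{k+1}-\phi_k=-\chi_k\theta_k,\qquad |\chi_k-z-\tfrac12|\le2\gamma.\tag{23}$$

Thus $\chi_k$ has the sign of $z+\frac12$, and $|\chi_k|\ge\gamma$.

Exact line search and (18) give $p_{k+1}^Td_k=-z_k\rho_k\,g_{k+1}^T\nu$. Since $|z_k|\ge2\gamma$, (11) implies

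$$\|p_{k+1}\|\ge\gamma\rho_k/\|d_k\|\ge\gamma\mu\|s_k\|>0.\tag{24}$$

This proves $p_N\ne0$. For FR, (21) now follows from $z_N=z_K$.

For PRP we must bound the change in $z_k$. By (11) and Lemma 2(i), $\|p_k\|\le L(1+\kappa)\|s_k\|$. Hence also $\|p_{k+1}\|\le C\|s_k\|$, and by (7),

$$\sqrt{\phi_k}+\sqrt{\phi_{k+1}}\le C\|s_k\|.$$

On the other hand, $|\phi_{k+1}-\phi_k|\ge\gamma\mu\|s_k\|^2$ by (23). Dividing, we obtain $\|s_k\|\le C|\sqrt{\phi_{k+1}}-\sqrt{\phi_k}|$. Because $\phi_k$ is monotone for $K\le k\le N$, (7) and (22) give

$$\sum_{k=K}^{N-1}\|s_k\|\le C\big|\sqrt{\phi_N}-\sqrt{\phi_K}\big|\le Cr.$$

Finally, (13), (19), and (24) yield $|z_{k+1}-z_k|\le C(\|s_k\|+\|s_{k-1}\|)$. Summing and using Lemma 4, we get $|z_N-z|\le Cr\le\gamma$ for small $r$. This proves (21).

Fix such an $r$. By (21), the method does not stop at an admissible index.

*Case (i).* By (20), $z>-\frac12$. For admissible $N$, (23) gives

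$$\phi_N+\gamma T_N\le\phi_K\le C\varepsilon^2.$$

By (10) and (18), $p_N^Td_N=-\rho_N(1+z_Ng_N^T\nu)$. The factor in parentheses is at least $\frac14$, so $\|d_N\|\ge\frac14\|p_N\|$. Hence

$$\theta_N\le\frac{\rho_N^2}{\mu\|d_N\|^2}\le\frac{16}\mu\|p_N\|^2\le32\kappa\phi_N.$$

Thus $T_{N+1}\le C\varepsilon^2\le r^2$ for small $\varepsilon$, and every index $N\ge K$ is admissible. By (18) and (22), $\eta_k$ converges to some $\eta_\infty=O(\varepsilon^2)$. The gaps decrease, and their limit is zero by Lemma 2(ii). By (7),

$$x_k\to x(b+\eta_\infty A\nu)=x^*+O(\varepsilon^2).$$

*Case (ii).* Now $z<-\frac12$. If all indices $N\ge K$ were admissible, (23) would give $\phi_k\ge\phi_K>0$ for all $k\ge K$, contrary to Lemma 2(ii). So some generated iterate $x_N$ has $T_N>r^2$. By (12), for $k\ge N$ and small $\varepsilon$,

$$f_k\le f_0-\frac{r^2}{2\kappa}\le f(x^*)-\frac{r^2}{4\kappa}.$$

Convexity gives $f_k\ge f(x^*)+\lambda^T(Ax_k-b)$. Therefore $\|Ax_k-b\|\ge r^2/(4\kappa\|\lambda\|)$. The assertion about $Pg_k$ is Lemma 2(ii). □

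In case (ii), the faulty projection has relative error only $O(\varepsilon)$. Nevertheless, any stopping test on $\|Pg_k\|$ with a positive tolerance is eventually satisfied far from $D$. For quadratics we can locate the limit and settle the boundary case.

**Theorem 6.** *In the setting of Theorem 5, let $f$ be quadratic, let $x_\infty$ be the limit of the iterates, and let $x^e$ minimize $f$ on $D+Re$.*

*(i) If $Z^2=\omega$, then $\|Ax_\infty-b\|$ is of exact order $\varepsilon$.*

*(ii) If $Z^2>\omega$, then*

$$x_\infty=x^*+\frac{Z^2-\omega}{Z(Z+\omega)}\,(x^e-x^*)+O(\varepsilon).$$

*Proof.* Apply Theorem 3 with $c=z_KA\nu$, and put $w=(A\nu)^TW(A\nu)>0$. By Lemma 4,

$$t_*=\frac{\sqrt{a^2+2wz_K^2\phi_K}-a}{wz_K^2},\qquad a=\frac12+z+O(\varepsilon),$$

where $\phi_K$ is of exact order $\varepsilon^2$. Also $x_\infty=x(b+\eta_\infty A\nu)$ with $\eta_\infty=\eta_K+z_Kt_*$.

If $Z^2=\omega$, then $a=O(\varepsilon)$. So $t_*$ and $|\eta_\infty|$ are of exact order $\varepsilon$.

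If $Z^2>\omega$, then $\eta_\infty=-(1+2z)/(wz)+O(\varepsilon)$. Since $V(b+\eta A\nu)=f(x^*)+\eta+\frac12w\eta^2$, the point $x^e$ corresponds to $\eta=-1/w$. The map $x(\cdot)$ is affine, and (20) gives $(1+2z)/z=(Z^2-\omega)/(Z(Z+\omega))$. □

## 4. Extensions for Algorithm 1

### 4.1. Errors in Every Projection

For the FR form on quadratics, an exact statement survives under arbitrary errors. It extends the identity of Hestenes and Stiefel [12] for the decrease of the error in the norm $\|x\|_G^2=x^TGx$.

**Theorem 7.** *Let $f$ be quadratic and use the FR form with exact line search and arbitrary errors. Put $z_k=-\sum_{i\le k}g^{*T}e_i/\rho_i$. Then*

$$\|x_k-x^*\|_G^2-\|x_{k+1}-x^*\|_G^2=(1+2z_k)\theta_k.\tag{25}$$

*Thus step $k$ reduces the error if and only if $z_k>-1/2$. If $z_l\ge-\vartheta>-1/2$ for all $l<k$, then*

$$\|Ax_k-b\|\le\frac1{1-2\vartheta}\sum_{i<k}\frac{\|x_i-x^*\|_G^2}{|\rho_i|}\,\|Ae_i\|.$$

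*Proof.* By (8) and (9), $Ad_k/\rho_k=-\sum_{i\le k}Ae_i/\rho_i$. Hence $g^{*T}s_k=z_k\theta_k$. Now (25) follows from (12) and

$$\tfrac12\|x-x^*\|_G^2=f(x)-f(x^*)-g^{*T}(x-x^*).$$

Moreover,

$$Ax_k-b=-\sum_{i<k}\frac{Ae_i}{\rho_i}\sum_{l=i}^{k-1}\theta_l,$$

and (25) bounds the inner sum by $\|x_i-x^*\|_G^2/(1-2\vartheta)$. □

The two known remedies act on different factors of $z_k=\lambda^TAd_k/\rho_k$. Projecting the direction again [9] reduces $Ad_k$. Subtracting a multiplier estimate from the gradient [6] reduces $\lambda$.

### 4.2. Inexact Stepsizes

When $m=n-1$, the PRP value of $\omega$ is zero, which suggests that no error is safe. We prove a global version of this for positive stepsizes satisfying the decrease condition of [2] and Wolfe's curvature condition:

$$f_{k+1}\le f_k-\delta\|s_k\|^2,\qquad\delta>0,\tag{26}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{27}$$

**Theorem 8.** *Let $m=n-1$ and use the PRP form. Suppose that $e_k=0$ for $k\ge K$ and $Ad_K\ne0$. Let $\alpha_k>0$ satisfy (26) for $k\ge K$, and satisfy (27) with a fixed $\sigma<1/2$ for all large $k$. If the run is infinite and $\beta_k\ne0$ for $k>K$, then $x_k$ converges to the minimizer of $f$ on the plane $\Pi=x_K+S+Rd_K$.*

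After a single error $e$, this plane is $D+Re$. The limit therefore does not depend on the size of $e$.

*Proof.* Let $a_1$ and $a_2$ be unit vectors spanning $S$ and $R(I-P)d_K$. For $k\ge K$, write

$$d_k=u_ka_1+w_ka_2,\qquad \xi_k=a_1^Tg_k,\qquad \zeta_k=a_2^Tg_k,$$

and let $\Delta$ denote a forward difference. Then

$$\rho_k=\xi_k^2=-\xi_ku_k-\zeta_kw_k,\qquad w_{k+1}=\frac{\xi_{k+1}\Delta\xi_k}{\rho_k}\,w_k.\tag{28}$$

By hypothesis, $\xi_k$, $\Delta\xi_k$, and $w_k$ never vanish.

By (26), $s_k\to0$ and $g_k$ is bounded. Convexity gives $f_k-f_{k+1}\le\alpha_k\rho_k$, so

$$\delta\|s_k\|\,\|d_k\|\le\rho_k.\tag{29}$$

Hence $\|\beta_{k+1}d_k\|\le(L/\delta)|\xi_{k+1}|$, and (8) shows that $d_k$ is bounded.

Put $\tau_k=y_k^Td_k/\rho_k$. By (27) and (29), $1-\sigma\le\tau_k\le L/\delta$ for large $k$. In particular, $\rho_k\le2L\|s_k\|\|d_k\|$. Thus $\xi_k\to0$ and $\rho_k/\|d_k\|\to0$.

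Suppose the conclusion is false. Then $f_k$ decreases to a limit greater than $\min_\Pi f$. Since

$$\xi_k^2+\zeta_k^2\ge2\mu\,(f_k-\min_\Pi f),$$

the numbers $|\zeta_k|$ are eventually bounded away from zero. By (28), $|w_k|/\|d_k\|\to0$. Put $\hat\tau_k=u_k\Delta\xi_k/\rho_k$. By (29),

$$|\hat\tau_k-\tau_k|=\frac{|w_k\Delta\zeta_k|}{\rho_k}\le\frac L\delta\,\frac{|w_k|}{\|d_k\|}\to0.$$

So $\hat\tau_k$ eventually lies in a compact subinterval of $(\frac12,\infty)$. On that interval, $|1-1/\hat\tau_k|\le q$ for some $q<1$.

Define $\pi_k=\rho_k/w_k$ and $E_k=\pi_k+\zeta_k=-\xi_ku_k/w_k$. By (28),

$$\pi_{k+1}=\pi_k+\frac{\pi_k\xi_k}{\Delta\xi_k}=\pi_k-\frac{E_k}{\hat\tau_k}.$$

Therefore

$$E_{k+1}=\Big(1-\frac1{\hat\tau_k}\Big)E_k+\Delta\zeta_k,\qquad \frac{\Delta\xi_k}{\xi_k}=-\frac{\hat\tau_k\pi_k}{E_k}.\tag{30}$$

Since $\Delta\zeta_k\to0$, the first relation gives $E_k\to0$. Hence $|\pi_k|$ is eventually bounded away from zero. The second relation then gives $|\xi_{k+1}/\xi_k|\to\infty$, which contradicts $\xi_k\to0$. □

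*Remark 9.* The hypotheses on termination and on $\beta_k$ are generic for real analytic $f$. Suppose that $\xi_k\ne0$ and $a_1^TG(x_k)d_k\ne0$. The quantities $\xi_{k+1}$, $\Delta\xi_k$, and $a_1^TG(x_{k+1})d_{k+1}$ are analytic functions of $\alpha_k$. At $\alpha_k=0$, the first and third are nonzero, and the second has nonzero derivative. So if the two inequalities hold at $k=K$, it suffices that each stepsize avoid a finite subset of the bounded set allowed by (26). For $\delta\le\mu/2$ and $\sigma>0$, a whole interval of stepsizes just below the exact one satisfies (26) and (27).

The restriction $\sigma<1/2$ cannot be relaxed.

**Proposition 10.** *Let $f(x)=\frac12\|x\|^2$ on $R^2$, with the constraint that the second coordinate equal $1$. Take $x_0=(1,1)$, the single error $e_0=(0,t)$, and $\alpha_k=\rho_k/(2\|d_k\|^2)$. For small $t\ne0$ and $\delta\le3/2$, the PRP run satisfies all hypotheses of Theorem 8 with $K=1$, except that $\sigma=1/2$. Its constraint violation never exceeds $4|t|$.*

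*Proof.* We have $g_{k+1}^Td_k=\frac12g_k^Td_k$ and $f_k-f_{k+1}=\frac32\|s_k\|^2=\frac34\alpha_k\rho_k$. Hence $\sum\alpha_k\rho_k\le\frac43$ and $\|x_k\|\le\sqrt2$. Take $a_1,a_2$ to be the coordinate vectors. Direct calculation gives $t\pi_1\to1$ as $t\to0$.

Suppose that $|\pi_l|\ge1/(2|t|)$ for $1\le l\le k$. For these $l$, the ratio $\pi_l/E_l$ is close to $1$ and $\hat\tau_l=u_l^2/(2\|d_l\|^2)\in(0,\frac12]$. By (30), $\Delta\xi_l/\xi_l\in(-1,0)$, so the run continues with $\beta_{l+1}\ne0$. Also $|E_{l+1}|\ge|E_l|-|\Delta\zeta_l|$. Since

$$\sum_{l=1}^k|\Delta\zeta_l|=\sum_{l=1}^k\frac{\alpha_l\rho_l}{|\pi_l|}\le\frac83|t|,$$

we obtain $|\pi_{k+1}|\ge|\pi_1|-2\sqrt2-\frac83|t|\ge1/(2|t|)$. Induction and $|\Delta\zeta_0|\le|t|$ complete the proof. □

## 5. Examples

The values below come from the formulas above, not from floating-point runs. The line search is exact and $j=0$.

*Problem 1.* Minimize $\frac12(x^2+y^2)$ subject to $y=1$. Start at $(\varepsilon,1)$, with $e_0=(0,Z\varepsilon^2)$ and $0<Z<\varepsilon^{-2}$.

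For FR, (14) holds from $k=0$. The final violation $w=1-y_\infty$ is then the positive root of

$$w(1-Z+Zw)=Z\varepsilon^2.$$

With $\varepsilon=10^{-5}$, the values $Z=0.9$, $1$, and $1.1$ give $w\approx9\times10^{-10}$, $10^{-5}$, and $0.091$. For PRP, the first two directions are nonzero and conjugate, so the method reaches the unconstrained minimizer $(0,0)$ in two steps.

*Problem 2.* Minimize $\frac12(x^2+3y^2+w^2)$ subject to $w=1$. Take $v=(1,\frac13,0)$ and $e=(0,0,2Z)$. Then $\bar p_0=(1,1,0)$ and $\bar p_1=(\frac12,-\frac12,0)$, so $\omega=1/5$ for PRP. Table 1 follows from Theorems 5 and 6.

Table 1: Final constraint violation for Problem 2 in the limit $\varepsilon\to0$.

| $Z$ | $0.4$ | $0.5$ | $1$ | $2$ | $10$ |
|---|---|---|---|---|---|
| PRP | $0$ | $1/7$ | $2/3$ | $19/22$ | $499/510$ |
| FR | $0$ | $0$ | $0$ | $1/2$ | $9/10$ |

The threshold mechanism requires a nonzero multiplier. Eight of the ten test problems in [2] have a nonnegative objective with stated optimal value zero, which forces $\lambda=0$. Those problems cannot display it.

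## 6. Conclusions

For strongly convex problems with exact line search, we have found the size at which one projection error near the solution destroys feasibility. For quadratics, a conservation law also gives the point reached. When the feasible set is a line, the PRP form generically tolerates no infeasible error under (26) and (27) with $\sigma<1/2$.

The analysis assumes exact arithmetic apart from the projection errors, and the threshold refers to the denominators $\rho_k=g_k^Th_k$. We have not treated backtracking from the unit stepsize, or inexact line searches on feasible sets of higher dimension.
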